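\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{discussion}[theorem]{Discussion}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\USA}{\mathit{USA}_b}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Scale and Speed for Convex Expectations]{Scale and Speed for Convex Expectations:\\ A Classification of Regular Diffusions on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

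\begin{abstract}
We extend the classification of one-dimensional diffusions by scale and speed to convex expectations. We consider time-homogeneous strong Markov families of convex expectations on continuous real-valued paths whose penalty functions have compact level sets. Such a family is regular if, under every law of finite penalty, the path immediately visits both sides of its starting point. Without assuming a generator or a dominating measure, we prove that regular families correspond one-to-one to pairs of a scale function and a speed function. The latter is a concave two-parameter family of signed measures subject to six conditions, among them a Nagumo condition and a nonlinear Feller test. Consequently, every regular family has the Feller property. Stopped at the ends of a compact interval, it gives the value function of a control problem in which one switches between classical diffusions and pays for local time. Regular sublinear families of local martingale laws correspond to ordered pairs of speed measures.

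\smallskip\noindent
\emph{Key words:} Convex expectation, one-dimensional diffusion, scale function, speed measure, nonlinear martingale problem, Nisio semigroup

\smallskip\noindent
\emph{AMS 2020 Subject Classification:} Primary 60G65; 60J60; Secondary 47H20; 93E20
\end{abstract}

\maketitle

\section{Introduction}

By the work of Feller \cite{Fe} and It\^o and McKean \cite{IM}, a regular diffusion on the line is described by a scale function $s$ and a speed measure $m$. Its generator sends $u$ to $g$ when
\[
d\Big(\frac{du}{ds}\Big)=g\,dm .
\]
Two standard nonlinear generators can be written in a similar way. For Peng's $G$-Brownian motion \cite{Pe} with variances in $[a_*,a^*]\subset(0,\infty)$, and for the entropic risk measure of Brownian motion, we have
\begin{align*}
\max_{a\in[a_*,a^*]}\tfrac a2u''=g\quad&\Longleftrightarrow\quad du'=\big(2g^+/a^*-2g^-/a_*\big)\,dx,\\
\tfrac12u''+\tfrac12(u')^2=g\quad&\Longleftrightarrow\quad du'=\big(2g-(u')^2\big)\,dx .
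\end{align*}
In all three cases, the measure $du'$ is a concave function of the pair $(u',g)$. We show that this is the general form of a regular diffusion under a convex expectation.

Our starting point is the paper \cite{CK} by Criens and Kupper. They identify convex expectations on path space with penalty functions and semigroups, and they show that relaxed control problems provide examples. They recognize a given Markovian expectation as a control problem when its generator is already known to be a Hamiltonian with Lipschitz coefficients \cite[Theorem~4.8]{CK}. This leaves open which Markovian convex expectations exist at all. We answer this question in the setting of the classical theorem: continuous paths, dimension one, the strong Markov property and regularity.

\smallskip
Our \emph{main result}, Theorem~\ref{thm:main}, is a bijection between regular convex diffusions on $\R$ and pairs $(s,m)$. Here $s$ is a scale function, and the speed measure is replaced by a \emph{speed function}
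\[
m(p,g)=F(x,p,g)\,\rho(dx),\qquad (p,g)\in\R^2,
\]
with $F$ concave in $(p,g)$. In the coordinate $s$, the diffusion is characterized by the requirement that $u(X_t)-\int_0^tg(X_r)\,dr$, suitably stopped, is a nonlinear martingale whenever
\begin{equation}\label{eq:slope}
du'=F\big(x,u'(x-),g(x)\big)\,\rho(dx).
\end{equation}
The measure $\rho$ may have atoms and a singular part, and $F$ is merely measurable in $x$. We give necessary and sufficient conditions for $(\rho,F)$ to occur.

\smallskip
The theorem has three \emph{consequences}. First, regular convex diffusions have the Feller property. Second, the sublinear ones are described by a field of compact convex subsets of the plane. If all their laws are local martingale laws, this field reduces to two speed measures $m_*\le m^*$. Third, on compact intervals every regular convex diffusion is the value function of a control problem whose controls are classical regular diffusions (Theorem~\ref{thm:control}).

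The main difficulty is to find \eqref{eq:slope} when no function is known to lie in the domain of a generator. We solve exit problems with a constant running cost $g$ and show that a solution is determined by its value and slope at one point. Convexity of the expectation makes the map from the slope at one point to the slope at a later point concave in $(p,g)$. Finitely many solutions therefore control all others, and the flow of slopes can be differentiated with respect to a single measure.

\smallskip
We turn to \emph{related literature}. The form of a nonlinear generator is derived in \cite{AGLM,Ku} under assumptions on the action of the semigroup on smooth functions. The paper \cite{BDKN} shows that convex monotone semigroups are determined by their $\Gamma$-generators, and \cite{PCP} studies sublinear semigroups that are not determined by their generating function. One-dimensional sublinear diffusions with given coefficients are treated in \cite{CN}, and envelopes of given linear semigroups in \cite{Ni,NR}. Under domination by the Wiener measure, penalty functions are represented in \cite{DPR}. To our knowledge, no classification by scale and speed has been given for nonlinear expectations, even in the sublinear case.

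Several of our tools are classical. Solving a one-dimensional Bellman equation for the second derivative is a standard device, see \cite{Ma} and \cite[Chapter~1]{Kr}. Two-parameter families with a unique member through two given points go back to Beckenbach \cite{Be}. Martingale problems under nonlinear expectations appear in \cite{GPP}.

\smallskip
Section~\ref{sec:main} contains the definitions and the main result. Section~\ref{sec:ode} studies \eqref{eq:slope}, and Sections~\ref{sec:nec} and \ref{sec:suf} prove the two directions of the classification. Section~\ref{sec:sub} treats the sublinear case and Section~\ref{sec:control} the control representation. The appendix deals with the strong Markov property.

\section{Convex diffusions, scale functions and speed functions}\label{sec:main}

\subsection{The path space}
For an interval $E\subset\R$, let $W=C(\R_+;E)$ carry the local uniform topology, the coordinate process $X$ and its raw filtration $(\cF_t)$. We write $H_y$ for the hitting time of $y$, $\tau_{c,d}$ for the exit time from $(c,d)$, and $X^\tau=X_{\cdot\wedge\tau}$. If $\omega'(0)=\omega(t)$, then $\omega\otimes_t\omega'$ follows $\omega$ up to time $t$ and $\omega'(\cdot-t)$ afterwards. The bounded upper semianalytic functions are denoted by $\USA$, see \cite[Chapter~7]{BS}.

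A \emph{convex expectation} on $W$ is a functional
\[
\cE(\varphi)=\sup_P\big(E^P[\varphi]-\alpha(P)\big),\qquad\varphi\in\USA,
\]
where the penalty $\alpha$ is a convex function on the probability measures, with compact sublevel sets and infimum zero. We use the following facts from \cite[Theorem~2.6 and its proof]{Ba} and \cite[Theorem~2.2]{BCK}. There is a countable set $D\subset C_b(W)$, independent of $\cE$, such that
\begin{equation}\label{eq:dual}
\alpha(P)=\sup_{\varphi\in C_b(W)}\big(E^P[\varphi]-\cE(\varphi)\big)=\sup_{\varphi\in D}\big(E^P[\varphi]-\cE(\varphi)\big).
\end{equation}
A convex, monotone and constant preserving functional on $\USA$ is a convex expectation if and only if it is continuous from below, and continuous from above along sequences in $C_b(W)$. Such a functional on $C_b(W)$ extends to a convex expectation if $\varphi_n\downarrow0$ implies $\cE(\varphi_n)\downarrow0$.

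Only laws with $\alpha(P)\le2\|\varphi\|_\infty$ matter for $\cE(\varphi)$. Hence, $\cE(\varphi_n)-\cE(\psi_n)\to0$ if the functions are uniformly bounded and $\varphi_n-\psi_n\to0$ uniformly on compact sets. We quote this fact by the words ``by tightness''. Events $B_i$ are \emph{negligible} for convex expectations $\cE_i$, along some limit in $i$, if $\cE_i(N\1_{B_i})\to0$ for all $N>0$. Equivalently, $\sup\{P(B_i):\alpha_i(P)\le R\}\to0$ for all $R$. Uniformly bounded functions can be changed on negligible events without affecting limits.

\subsection{Convex diffusions}

\begin{definition}
A \emph{convex diffusion} on $E$ is a family $(\cE^x)_{x\in E}$ of convex expectations on $W$, with penalties $\alpha^x$, such that:
\begin{enumerate}[label=\textup{(D\arabic*)}]
\item\label{D1} The map $(x,P)\mapsto\alpha^x(P)$ is lower semianalytic, and $\alpha^x(P)<\infty$ implies $P(X_0=x)=1$.
\item\label{D2} For all $x\in E$, $\varphi\in\USA$ and bounded stopping times $\tau$,
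\[
\cE^x(\varphi)=\cE^x(\cE_\tau\varphi),\qquad\text{where }\ \cE_\tau\varphi(\omega):=\cE^{\omega(\tau)}\big(\varphi(\omega\otimes_\tau\cdot\,)\big).
\]
\end{enumerate}
For open $E$, it is called \emph{regular} if in addition:
\begin{enumerate}[label=\textup{(D\arabic*)},start=3]
\item\label{D3} If $\alpha^x(P)<\infty$, then $P$-a.s. $\inf\{t:X_t>x\}=\inf\{t:X_t<x\}=0$.
\end{enumerate}
A family $(\cE^x)$ is \emph{Feller} if $x\mapsto\cE^x(\varphi)$ is continuous for all $\varphi\in C_b(W)$.
\end{definition}

\begin{discussion}
For linear expectations, these are the regular conservative diffusions of \cite{IM}. Conditions \ref{D1} and \ref{D2} give a one-sided version of the homogeneous Markovian convex expectations of \cite{CK}, with the tower property required at bounded stopping times. For Feller families, deterministic times suffice by Lemma~\ref{lem:strong}. Condition \ref{D3} allows the laws of finite penalty to be mutually singular. It excludes degenerate models, such as $G$-Brownian motion with $a_*=0$.
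\end{discussion}

\subsection{Speed functions and the classification}
Let $J\ni0$ be an open interval, $\rho$ a locally finite measure on $J$, and $F\colon J\times\R^2\to\R$ a Borel function. Let $g$ be continuous on an interval $I\subset J$. Consider functions $u$ on $I$ that are Lipschitz, with a derivative of bounded variation, on every compact subinterval. We call $u$ a \emph{solution for $g$} if \eqref{eq:slope} holds in the interior of $I$. It is a \emph{supersolution} if ``$\le$'' holds and a \emph{subsolution} if ``$\ge$'' holds. The one-sided derivatives $u'(x\pm)$ are called \emph{slopes}.

\begin{definition}
The family of signed measures $m(p,g)=F(\cdot,p,g)\rho$ is a \emph{speed function} on $J$ if:
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item\label{S1} $F(x,p,g)$ is concave in $(p,g)$, nondecreasing in $g$ and locally $\rho$-integrable in $x$, and $F(x,0,0)=0$.
\item\label{S2} For all $x$ and $g$, the map $p\mapsto p+F(x,p,g)\rho(\{x\})$ is an increasing bijection of $\R$.
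\item\label{S3} For all $x$, we have $F(x,p,0)/p\to0$ as $p\downarrow0$.
\item\label{S4} For all $c<d$ in $J$, we have $m(0,g)((c,d))\to\infty$ as $g\to\infty$.
\item\label{S5} For all $c<d$ in $J$, the increments $u(d)-u(c)$ of the solutions for $g=0$ on $[c,d]$ are unbounded above and below.
\item\label{S6} The solution $v$ for $g=1$ with $v(0)=v'(0-)=0$ tends to $\infty$ at both ends of $J$.
\end{enumerate}
A convex diffusion on $J$ \emph{solves the martingale problem for $m$} if, for every $[c,d]\subset J$ and every solution $u$ for a continuous $g$ on $[c,d]$,
\begin{equation}\label{eq:M}
\cE^x\Big(u(X_{t\wedge\tau_{c,d}})-\int_0^{t\wedge\tau_{c,d}}g(X_r)\,dr\Big)=u(x),\qquad x\in[c,d],\ t\ge0.
\end{equation}
\end{definition}

\begin{discussion}
In the linear case, $m(p,g)=g\,m$ with the classical speed measure $m$. Condition \ref{S2} excludes reflecting points, and \ref{S3} fixes the scale. Condition \ref{S4} corresponds to the full support of $m$. Condition \ref{S5} plays the role of Nagumo's growth condition \cite{Na}, and \ref{S6} is Feller's test for explosion. The function $v$ exists on all of $J$ by Lemma~\ref{lem:ode}.
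\end{discussion}

A \emph{scale function} is a continuous, strictly increasing $s\colon\R\to\R$ with $s(0)=0$ and $s(1)=1$. It carries convex diffusions on $\R$ to convex diffusions on $s(\R)$. We can now state the main result.

\begin{theorem}\label{thm:main}
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every regular convex diffusion on $\R$, there is exactly one pair of a scale function $s$ and a speed function $m$ on $s(\R)$ such that the image of the diffusion under $s$ solves the martingale problem for $m$.
\item For every such pair $(s,m)$, there is exactly one convex diffusion on $\R$ whose image under $s$ solves the martingale problem for $m$. It is regular and Feller.
\end{enumerate}
\end{theorem}

\begin{example}
Let $J=\R$. The two examples from the introduction are speed functions. So is $2g\,dx-(p^-+g^-)\delta_0$, which describes uncertain skewness and stickiness at the origin. Another one is $2g\,dx-(\sqrt{1+p^2}-1)\nu$ with the Cantor measure $\nu$, where drift can be bought only on a Lebesgue null set. For $q>1$, the family $(2g-|p|^q)\,dx$ is a speed function if and only if $q\le2$. Indeed, the solution of $p'=-p^q$ that comes down from infinity at $0$ is a multiple of $x^{-1/(q-1)}$, and \ref{S5} asks that it is not integrable near $0$.
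\end{example}

\section{The slope equation}\label{sec:ode}

In statements about slopes, the position $x-$ is regarded as lying to the left of $x+$.

\begin{lemma}\label{lem:ode}
Assume \ref{S1} and \ref{S2}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item A value and one slope at a point determine a unique solution near that point. It depends continuously on the data and can be continued as long as its slope is bounded. The same holds if $g=(u-f)/\lambda$ with $f$ continuous and $\lambda>0$.
\item Let $u$ be a subsolution for $g_1$ and $v$ a supersolution for $g_2\le g_1$. Then the inequality $u'\ge v'$ persists to the right, and $u'\le v'$ persists to the left.
\item Convex combinations of supersolutions are supersolutions for the corresponding combination of the functions $g$. If $u$ and $w$ are solutions for $g$ and $h$, and $r\ge0$, then $(1+r)u-rw$ is a subsolution for $(1+r)g-rh$.
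\item If \ref{S3} holds, then
\begin{equation}\label{eq:upper}
F(x,p,g)\le g^+|F(x,0,-1)|.
\end{equation}
Hence, slopes can blow up only to $-\infty$ when moving right and only to $+\infty$ when moving left. Where $g\ge0$, a nonnegative slope stays nonnegative to the right, and a nonpositive slope stays nonpositive to the left.
\end{enumerate}
\end{lemma}

\begin{proof}
On a box centered at the origin, $F(x,\cdot)$ is bounded below by its smallest value at the vertices, and $F(x,z)\le-F(x,-z)$. By concavity, $F(x,\cdot)$ is therefore Lipschitz on bounded sets, with a locally $\rho$-integrable constant. Picard iteration and Gronwall's lemma apply on small open intervals on either side of a point, and the point itself is crossed by \ref{S2}. This proves (a).

For (b), put $q=u'-v'$. Then $dq\ge\kappa\,q(\cdot-)\rho$, where $\kappa$ is a difference quotient of $F(x,\cdot,g_1(x))$. It is locally integrable, and $1+\kappa(x)\rho(\{x\})>0$ by \ref{S2}. The equation $de=\kappa\,e(\cdot-)\rho$ thus has a positive solution, and
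\[
e(\cdot+)\,d(q/e)=dq-\kappa\,q(\cdot-)\rho\ge0.
\]

Part (c) restates concavity. By \ref{S3}, $F(x,\cdot)$ has a supergradient of the form $(0,\mu)$ at the origin, and necessarily $0\le\mu\le|F(x,0,-1)|$. This gives \eqref{eq:upper}. The last claim is (b) with $v=0$.
\end{proof}

For the rest of this section, $m$ is a speed function.

\begin{lemma}\label{lem:steer}
\begin{enumerate}[label=\textup{(\alph*)}]
\item A solution $u$ for $g$ on a compact interval can be extended, together with $g$, to all of $J$ such that $u'$ and $g$ vanish outside a prescribed neighborhood of the interval.
\item Let $[x-r,x+r]\subset J$ with $r>0$, and let $N>0$. There is a solution $w\ge0$ on $J$, for some $h\ge0$, such that $w=h=0$ near $x$ and $w\ge N$ outside $(x-r,x+r)$.
\end{enumerate}
\end{lemma}

We call the functions in (b) \emph{barriers} at $x$.

\begin{proof}
By concavity, $2F(x,p,g)\ge F(x,2p,0)+F(x,0,2g)$ and $F(x,p,-g)\le-F(x,-p,g)$. Together with \ref{S4}, this shows the following.
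\begin{itemize}
\item[($*$)] Given an interval and $K>0$, there is a $C$ such that no solution with $|u'|\le K$ on this interval has $g\ge C$ throughout it, or $g\le-C$ throughout it.
\end{itemize}

We claim that on any $[c,d]\subset J$ one can prescribe $g(c)$, $g(d)$, $u'(c+)=p$ and $u'(d-)=q$. Let $g_0$ be affine with the given end values, and set $g_C(x)=g_0(x)+C(x-c)(d-x)$. Let $\Sigma$ be the set of all $C$ for which the solution $u$ for $g_C$ with $u'(c+)=p$ exists on $[c,d]$ and has $u'(d-)\ge q$.

Choose $c<c_1<c_2<d_2<d_1<d$ and solutions $u_1$ on $[c,c_2]$ and $u_2$ on $[d_2,d]$ for $g_0$, with $u_1'(c+)=p$ and $u_2'(d-)=q$. Let $C$ be large, so that $g_C\ge0$ on $[c_1,d_1]$. Then $u'\ge u_1'$, and by ($*$) the slope $u'$ becomes nonnegative in $(c_1,c_2)$. It stays so up to $d_1$. Again by ($*$), it exceeds $u_2'$ somewhere in $(d_2,d_1)$, and then $u'\ge u_2'$ up to $d$. Thus, $\Sigma$ contains some $C_0$.

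For $C\in\Sigma$ with $C\le C_0$, the bound \eqref{eq:upper} gives $q-K\le u'\le p+K$ with a fixed $K$. Hence, $\Sigma$ is bounded below by ($*$), and it contains its infimum by Lemma~\ref{lem:ode}(a). At the infimum, $u'(d-)=q$ by continuous dependence. This proves the claim, and (a) follows by steering to $u'=g=0$ on both sides.

If $g_0=0$ and $p<q$, then \eqref{eq:upper} forces $C>0$. By \ref{S5}, there is a solution for $0$ on $[x+2r/3,x+r]$ with increment at least $N$. Its slope is positive, and it continues to the right end of $J$. Steer from slope $0$ at $x+r/3$ to this solution, and proceed in the same way on the left of $x$. This proves (b).
\end{proof}

\begin{lemma}\label{lem:steep}
Let $x\in J$ and $N>0$. For all sufficiently small $\delta>0$ and all $k>0$, there is a solution $v$ for $-N$ on $[x,x+\delta]$ with $v(x)=0$, $v\ge-1$ and $v(x+\delta)\ge k$. The same holds on $[x-\delta,x]$, with $v(x-\delta)\ge k$.
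\end{lemma}

\begin{proof}
Let $w$ be a solution for $-2N$ with $w(x)=0$ and $|w|\le1$ on $[x-\delta,x+\delta]$. By \ref{S5}, there is an increasing solution $u$ for $0$ with $u(x)=0$ and $u(x+\delta)\ge2k+1$. Then $(u+w)/2$ is a supersolution for $-N$. The solution $v$ with the same value and right slope at $x$ satisfies $v'\ge(u'+w')/2$. By \eqref{eq:upper}, it exists on $[x,x+\delta]$, and it has the stated properties. The other side is analogous.
\end{proof}

\section{From convex diffusions to speed functions}\label{sec:nec}

In this section, $(\cE^x)$ is a regular convex diffusion on $\R$.

\subsection{Exit problems and the scale function}

\begin{lemma}\label{lem:unif}
Fix $x\in\R$ and $t,r>0$. As $\eta\downarrow0$, the events
\[
B_\eta=\{H_{x-\eta}\vee H_{x+\eta}>t\wedge\tau_{x-r,x+r}\}
\]
are negligible for $\cE^y$, uniformly in $y\in[x-\eta,x+\eta]$.
\end{lemma}

\begin{proof}
Let $O_\eta$ be the open set of paths for which there are $t_1<t_2<t_3<t$ such that $X_{t_1},X_{t_3}>x+\eta$, $X_{t_2}<x-\eta$ and $|X-x|<r$ on $[0,t_3]$. By \ref{D3}, $P(O_\eta^c)\downarrow0$ whenever $\alpha^x(P)<\infty$. Dini's theorem on the sublevel sets of $\alpha^x$ gives $\cE^x(N\1_{O_\eta^c})\to0$. On $O_\eta$, we have $H_y<t_2$ and $X_{H_y+\cdot}\notin B_\eta$. Take $P_0$ with $\alpha^x(P_0)=0$. Then \ref{D2} at $H_y\wedge t$ yields
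\[
\cE^x(N\1_{O^c_\eta})\ge\cE^x\big(\cE^y(N\1_{B_\eta})\1_{\{H_y<t\}}\big)\ge\cE^y(N\1_{B_\eta})\,P_0(O_\eta).\qedhere
\]
\end{proof}

For $N\ge1$, we call $[a,b]$ \emph{$N$-small} if $\cE^y(2N(t\wedge\tau_{a,b}))\le1$ for all $y\in[a,b]$ and $t\ge0$. Subintervals inherit this property. Every point has an $N$-small neighborhood. Indeed, put $t_0=1/(4N)$ and use Lemma~\ref{lem:unif} to achieve $\cE^y(\1_{\{\tau_{a,b}>t_0\}})\le1/2$ on $[a,b]$. By \ref{D2} at $t_0$, the required bound then passes from $t$ to $t+t_0$.

For a constant $g$, a bounded upper semianalytic $u$ on $[a,b]$, and $\tau=\tau_{a,b}$, set
\[
U_tu(x)=\cE^x\big(u(X_{t\wedge\tau})-g\,(t\wedge\tau)\big).
\]
By \ref{D2}, this is a semigroup. We call $u$ \emph{$g$-harmonic} on $[a,b]$ if $U_tu=u$ for all $t$, and \emph{$g$-superharmonic} if $U_tu\le u$ for all $t$. Again by \ref{D2}, a $g$-harmonic function is $g$-harmonic on subintervals.

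\begin{lemma}\label{lem:dir}
Let $[a,b]$ be $N$-small and $|g|\le N$. For all $\xi,\zeta\in\R$, there is a unique $g$-harmonic function $\Lambda_{a,b}(\,\cdot\,;\xi,\zeta,g)$ with values $\xi$ at $a$ and $\zeta$ at $b$. Moreover:
\begin{enumerate}[label=\textup{(\alph*)}]
\item It is convex in $(\xi,\zeta,g)$, nondecreasing in $(\xi,\zeta)$ and nonincreasing in $g$. It lies below every $g$-superharmonic function with the same boundary values.
\item Within $[a,b]$, we have $\Lambda_{c,d}(y;\xi,\zeta,g)\to\xi$ if $d$ is fixed and $c\le y$ tend to a common limit less than $d$. Symmetrically, the limit is $\zeta$ if $y$ and $d$ merge. In particular, harmonic functions are continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
Smallness gives $2NE^P[t\wedge\tau]\le1+\alpha^x(P)$. Let $\|u\|_\infty\le R$. Then $|U_tu|\le R+1/2$, and only laws with $\alpha^x(P)\le4R+2$ matter for $U_tu(x)$. These laws satisfy $P(\tau>t)\le(4R+3)/(2Nt)$. Hence, $\|U_tu-U_tv\|_\infty\le C_R/t$ if $u$ and $v$ are bounded by $R$ and agree at $a$ and $b$. Taking $v=U_ru$ shows that $U_tu$ converges uniformly as $t\to\infty$. The limit is harmonic and depends only on the boundary values of $u$. This proves existence, uniqueness and (a).

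For (b), let $x$ be the common limit and $0<r<d-x$. Write $u=\Lambda_{c,d}(\,\cdot\,;\xi,\zeta,g)$. Outside the event $B_\eta$ of Lemma~\ref{lem:unif}, a path from $y$ exits at $c$ by time $t$. Hence, $u(y)=U_tu(y)$ is asymptotically within $Nt$ of $\xi$, and $t$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:scale}
There is a scale function $s$ such that, on every $1$-small $[a,b]$,
\begin{equation}\label{eq:scale}
s_{a,b}(x):=\lim_{k\downarrow0}\frac{\Lambda_{a,b}(x;0,k,0)}{k}=\frac{s(x)-s(a)}{s(b)-s(a)}.
\end{equation}
Let $[a,b]$ be $N$-small and $w=\Lambda_{a,b}(\,\cdot\,;0,0,-1)$. If $|g|\le N$ and $u$ is $g$-harmonic on a subinterval, then $u+g^+w$ is a concave function of $s$.
\end{lemma}

\begin{proof}
The limit exists by convexity. The function $u_k=\Lambda_{a,b}(\,\cdot\,;0,k,0)$ is nondecreasing for $k>0$, since $u_k(c)=\Lambda_{a,d}(c;0,u_k(d),0)\le u_k(d)$ for $c<d$. For $x\in[c,d]\subset[a,b]$, we have $u_k(x)=u_k(c)+\Lambda_{c,d}(x;0,u_k(d)-u_k(c),0)$, and therefore
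\begin{equation}\label{eq:cons}
s_{a,b}(x)=s_{a,b}(c)+\big(s_{a,b}(d)-s_{a,b}(c)\big)s_{c,d}(x).
\end{equation}
Convexity also gives
\[
1-\Lambda_{c,d}(x;1,0,0)\le s_{c,d}(x)\le\Lambda_{c,d}(x;0,1,0).
\]
By Lemma~\ref{lem:dir}(b), $s_{c,d}(x)$ tends to $0$ when $c$ and $x$ merge, and to $1$ when $x$ and $d$ merge. With \eqref{eq:cons}, this shows that $s_{a,b}$ is continuous.

Suppose that $[c,d]$, with $c<d$, is a maximal interval on which $s_{a,b}$ is constant. If $d<b$, then \eqref{eq:cons} gives $s_{c,d'}(d)=0$ for $d'>d$, although this tends to $1$ as $d'\downarrow d$. The case $c>a$ is symmetric. Thus, $s_{a,b}$ is strictly increasing. By \eqref{eq:cons}, these functions are affinely related on overlaps, so they can be glued to a scale function.

At the origin, the convex function $(k,g)\mapsto\Lambda_{c,d}(x;0,k,g)$ has a subgradient $(\pi,-e)$ with $\pi=s_{c,d}(x)$ and $e\ge0$. Consequently,
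\[
u(x)\ge(1-\pi)u(c)+\pi u(d)-g^+e,\qquad w(x)\ge(1-\pi)w(c)+\pi w(d)+e.
\]
Adding $g^+$ times the second inequality to the first proves the last claim.
\end{proof}

From now on, we replace the diffusion by its image under $s$. It lives on $J=s(\R)$, and the functions $w$ and $u+g^+w$ are concave.

\subsection{The flow of slopes}
In the next two lemmas, all intervals lie in the interior of a fixed $N$-small interval, and $|g|\le N$.

\begin{lemma}\label{lem:germ}
\begin{enumerate}[label=\textup{(\alph*)}]
\item A $g$-harmonic function on $[c,d]$ has a $g$-harmonic extension to a neighborhood of $[c,d]$. In particular, its slope is of bounded variation on $[c,d]$.
\item Every real number is the left slope at $x$ of a function that is $g$-harmonic near $x$. The same holds for right slopes.
\item If $u$ and $v$ are $g$-harmonic near $x$, then either $v-u$ is constant near $x$, or both slopes of $v-u$ at $x$ are nonzero and have the same sign.
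\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $\xi\mapsto\Lambda_{c',d}(c;\xi,u(d),g)$ is continuous and tends pointwise to the identity as $c'\uparrow c$. It therefore takes the value $u(c)$ for some $c'<c$. By uniqueness, this extends $u$ to $[c',d]$. Extend to the right in the same way, and apply Lemma~\ref{lem:scale}.

(b) Let $L_{c,d}(k)$ and $M_{c,d}(k)$ be the slopes at $c+$ and $d-$ of a $g$-harmonic function with increment $k$ on $[c,d]$. They are finite by (a). By Lemma~\ref{lem:dir}(a), both are nondecreasing, $L_{c,d}$ is convex and $M_{c,d}$ is concave. In particular, they are continuous. Concavity of $u+g^+w$ gives
\[
L_{c,d}(k)\ge\frac{k}{d-c}-C,\qquad M_{c,d}(k)\le\frac{k}{d-c}+C,\qquad u'(x+)\le u'(x-)+C,
\]
with $C$ independent of $k$ and $u$. By (a) and the first two inequalities, the right slopes at $x$ form an interval that is unbounded above, and the left slopes form an interval that is unbounded below. By the third, both intervals equal $\R$.

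(c) Assume $u(x)=v(x)$. On each subinterval, $v-u$ lies between its boundary values. It is thus monotone, say nondecreasing.

Suppose that $v=u$ on $[c,x]$ and $v>u$ to the right of $x$. For $d>x$, the convex nondecreasing map $\zeta\mapsto\Lambda_{c,d}(x;u(c),\zeta,g)$ takes the value $u(x)$ twice. Hence, $u(x)$ is its minimum. For $\zeta=u(x)-1$ and $d\downarrow x$, this contradicts Lemma~\ref{lem:dir}(b). The mirrored case is excluded in the same way.

Unless $v=u$ near $x$, we therefore have $v<u$ on the left and $v>u$ on the right. If $v'(x+)=u'(x+)$, then $L_{x,d}$ takes this value twice, so it is the minimum of $L_{x,d}$ for all $d$ close to $x$. This contradicts (b). Likewise, $v'(x-)=u'(x-)$ would be the maximum of $M_{c,x}$ for all $c$ close to $x$.
\end{proof}

By (a) and (c), the slope $u'(c+)$ determines a $g$-harmonic $u$ on $[c,d]$ up to a constant. We can therefore define
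\[
\Phi_{c,d}\big(u'(c+),g\big):=u'(d-).
\]
The map $\Phi_{c,d}(\cdot,g)=M_{c,d}\circ L_{c,d}^{-1}$ is nondecreasing, and its domain is an interval that is unbounded above. Clearly, $\Phi_{c,d}(0,0)=0$.

\begin{lemma}\label{lem:concave}
The function $\Phi_{c,d}$ has a convex domain. It is concave in $(p,g)$ and nondecreasing in $g$.
\end{lemma}

\begin{proof}
Let $v$ be $g$-superharmonic with finite slopes at $c+$ and $d-$, and let $u$ be $g$-harmonic with the same boundary values. Since $u\le v$, we have $u'(c+)\le v'(c+)$ and $u'(d-)\ge v'(d-)$. Hence, $(v'(c+),g)$ belongs to the domain, and
\[
\Phi_{c,d}(v'(c+),g)\ge v'(d-).
\]
Apply this to a convex combination of harmonic functions, and to a $g'$-harmonic function with $g'\le g$.
\end{proof}

\begin{lemma}\label{lem:F}
There is a pair $(\rho,F)$ satisfying \ref{S1}--\ref{S3} with the following property. If $|g|\le N$ and $[c,d]$ lies in the interior of an $N$-small interval, then the $g$-harmonic functions on $[c,d]$ are exactly the solutions for $g$.
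\end{lemma}

\begin{proof}
Consider all harmonic functions as in the statement for which $g$, the endpoints and the boundary values are rational. Enumerate them as $(u_n,g_n)$. Lemma~\ref{lem:germ}(b) and the continuity of $L$ and $M$ show that, for each $x$, the points $(u_n'(x-),g_n)$ with $u_n$ defined near $x$ are dense in $\R^2$. The same holds with $x+$. Let $\rho$ be a finite measure with $|du_n'|\ll\rho$ for all $n$.

\emph{Step 1: A local bound.} Fix $x_0$ and a box $Q$ centered at the origin. Choose finitely many indices such that $Q$ lies in the interior of the convex hull of the points $(u_n'(x_0-),g_n)$, and also of the points $(u_n'(x_0+),g_n)$. For $c$ near $x_0$, the box then lies in the convex hull of the points $(u_n'(c+),g_n)$. Let $\nu$ be the sum of the corresponding measures $|du_n'|$. At these points, $\Phi_{c,d}(p,g)-p\ge-\nu((c,d))$. This function is concave and vanishes at the origin. Hence, for all $c<d$ near $x_0$,
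\begin{equation}\label{eq:bound}
|\Phi_{c,d}(p,g)-p|\le\nu((c,d)),\qquad(p,g)\in Q.
\end{equation}
In particular, $du'\ll\rho$ for every harmonic $u$.

\emph{Step 2: Differentiation.} For $x$ in the support of $\rho$, consider the concave functions
\[
f_r(p,g)=\frac{\Phi_{x-r,x+r}(p,g)-p}{\rho((x-r,x+r))}.
\]
By the Lebesgue--Besicovitch theorem, for $\rho$-a.e. $x$ and all relevant $n$, the values $f_r(u_n'((x-r)+),g_n)$ converge to $(du_n'/d\rho)(x)\in\R$ as $r\downarrow0$. The arguments converge to the points of a dense set. As in Step~1, the $f_r$ are eventually uniformly bounded on each box, and so they are locally equi-Lipschitz. They therefore converge locally uniformly to a finite concave function $F(x,\cdot)$. On the exceptional null set, put $F=0$.

The function $F$ is Borel, because its values along the dense Borel family $(u_n'(x-),g_n)$ are. Lemma~\ref{lem:concave} and \eqref{eq:bound} give \ref{S1}. For any harmonic $u$, local uniform convergence identifies $du'/d\rho$ as $F(x,u'(x-),g)$. Thus, $u$ is a solution, and \ref{S2} follows from Lemma~\ref{lem:germ}(b),(c). Conversely, by Lemma~\ref{lem:ode}(b), two solutions for $g$ with equal boundary values coincide. Hence, every solution is harmonic.

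\emph{Step 3: Normalization.} Since $0$-harmonic functions are concave, $F(x,p,0)\le0$. Let $\Delta(x)\le0$ be the right derivative of $F(x,\cdot,0)$ at $0$. The concave functions $u_k/k$ from the proof of Lemma~\ref{lem:scale} converge to an increasing affine function. Their slopes therefore converge locally uniformly in $(a,b)$ to a positive constant. For $[c,d]\subset(a,b)$,
\[
0\ge\int_{(c,d)}\Delta(x)\frac{u_k'(x-)}{k}\,\rho(dx)\ge\frac{u_k'(d-)-u_k'(c+)}{k}\longrightarrow0.
\]
So $\Delta=0$ $\rho$-a.e., and \ref{S3} holds after a change on a null set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
\emph{Step 1: The martingale property.} Let $u$ be a solution for a continuous $g$ on $[c,d]$, and extend both slightly. Fix $\eps>0$ and $x_0\in[c,d]$, and put $g_0=g(x_0)$. For $x$ near $x_0$, let $u^\pm_x$ be the solutions for $g_0\pm\eps$ that have the same value and left slope as $u$ at $x$.

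For each of the two constants, fix two solutions whose slopes near $x_0$ lie strictly above and strictly below those of $u$. By Lemma~\ref{lem:ode}(b), they trap the slopes of $u_x^\pm$. Hence, $x_0$ has a compact interval $I$ as a neighborhood such that, for all $x\in I$, the functions $u^\pm_x$ exist and are harmonic on $I$, and $|g-g_0|\le\eps$ on $I$. The same lemma gives $u^-_x\le u\le u^+_x$ on $I$. If $\sigma$ is the exit time from the interior of $I\cap[c,d]$, it follows that, for $x\in I\cap[c,d]$ and $t\ge0$,
\[
\cE^x\big(u(X_{t\wedge\sigma})-(g_0+\eps)(t\wedge\sigma)\big)\le u(x)\le\cE^x\big(u(X_{t\wedge\sigma})-(g_0-\eps)(t\wedge\sigma)\big).
\]

Cover $[c,d]$ by finitely many such intervals. For some $\eta>0$, we can assign to each $x$, in a Borel way, one that contains $(x-\eta,x+\eta)$. Let $\sigma_n$ be the successive exit times. Applying \ref{D2} at the times $t\wedge\sigma_n$ gives
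\[
\Big|\cE^x\Big(u(X_{t\wedge\sigma_n})-\int_0^{t\wedge\sigma_n}g(X_r)\,dr\Big)-u(x)\Big|\le2\eps t.
\]
On a compact set of paths, $t\wedge\sigma_n=t\wedge\tau_{c,d}$ for large $n$. By tightness, \eqref{eq:M} follows.

\emph{Step 2: Conditions \ref{S4}--\ref{S6}.} Suppose that \ref{S4} fails on some interval, so that $\sup_gF(\cdot,0,g)$ is integrable there. Since $F(x,p,g)\le2F(x,0,g/2)-F(x,-p,0)$, there is a subinterval $[c,d]$ with
\[
\int_{(c,d)}\sup_{|p|\le1,\,g\ge0}F(x,p,g)\,\rho(dx)<1.
\]
For every $g\ge0$, the solution with $u(c)=u'(c+)=0$ then satisfies $0\le u'\le1$. For $x\in(c,d)$, \eqref{eq:M} yields $\cE^x(-g(1\wedge\tau_{c,d}))\ge c-d$ for all $g\ge0$. This is impossible, because $P\mapsto E^P[1\wedge\tau_{c,d}]$ is positive and lower semicontinuous on the compact sublevel sets of $\alpha^x$.

Condition \ref{S5} holds on small intervals by Lemmas~\ref{lem:dir} and \ref{lem:F}. It follows in general, since increasing solutions for $0$ continue to the right and decreasing ones continue to the left.

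Suppose that the function $v$ from \ref{S6} is bounded by $V$ to the right of $0$. Fix $x>0$. Then $v(x)>0$, as otherwise $F(\cdot,0,1)=0$ $\rho$-a.e. on $(0,x)$, contrary to concavity and \ref{S4}. For $d>x$ and $\tau=\tau_{0,d}$, \eqref{eq:M} provides a law $P$ with
\[
E^P[v(X_{t\wedge\tau})]\ge v(x)/2+E^P[t\wedge\tau]+\alpha^x(P).
\]
Thus, $\alpha^x(P)\le V$ and $P(\tau>t)\le V/t$, and so $P(H_d\le t)\ge v(x)/(2V)-V/t$. For a fixed large $t$ and $d\uparrow\sup J$, this contradicts the tightness of $\{\alpha^x\le V\}$. The left end is analogous.

\emph{Step 3: Uniqueness.} Let $(\tilde s,\tilde m)$ be another pair as in the theorem. By \eqref{eq:M}, its solutions for constants are harmonic. In the coordinate $\tilde s$, a solution for $0$ with initial slope $\theta>0$ has slopes $\theta+o(\theta)$ on a compact interval as $\theta\downarrow0$, by \ref{S3} and dominated convergence. Hence, \eqref{eq:scale} holds with $\tilde s$, and $\tilde s=s$. By Lemma~\ref{lem:germ}(c), each $u_n$ agrees locally with the $\tilde m$-solution that has the same value and slope. With respect to a common dominating measure, the densities of $m$ and $\tilde m$ thus agree a.e. at the dense points $(u_n'(x-),g_n)$. Therefore, $\tilde m=m$.
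\end{proof}

\section{From speed functions to convex diffusions}\label{sec:suf}

In this section, $m$ is a speed function on $J$. We first work on a compact interval $[a,b]\subset J$ with absorption at the endpoints.

\subsection{The semigroup}
Let $A$ be the set of pairs $(u,g)\in C[a,b]^2$ such that $u$ is a solution for $g$ and $g(a)=g(b)=0$.

\begin{lemma}\label{lem:res}
Let $\lambda>0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $u$ be a subsolution for $g_1$ and $v$ a supersolution for $g_2$. If $u-\lambda g_1\le v-\lambda g_2$ on $[a,b]$ and $u\le v$ at $a$ and $b$, then $u\le v$.
\item For every $f\in C[a,b]$, there is a unique $(u,g)\in A$ with $u-\lambda g=f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise, let $z$ be the rightmost point at which $u-v$ attains its positive maximum. Then $u'(z-)\ge v'(z-)$, and $g_1>g_2$ near $z$. By Lemma~\ref{lem:ode}(b), $u-v$ is nondecreasing just to the right of $z$, a contradiction.

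(b) Uniqueness follows from (a). Let $u_\theta$ solve \eqref{eq:slope} with $g=(u-f)/\lambda$, $u(a)=f(a)$ and $u'(a+)=\theta$. Let $\Sigma$ be the set of all $\theta$ for which $u_\theta$ exists on $[a,b]$ and $u_\theta(b)\ge f(b)$. By \eqref{eq:upper} and Gronwall's lemma, $u_\theta'\le\theta+K$, with $K$ uniform for $\theta$ bounded above. So $\Sigma$ is bounded below.

By Lemma~\ref{lem:ode}(d), once $u_\theta$ exceeds $\max f$ it is nondecreasing from some point above $\max f$ onwards, and then $\theta\in\Sigma$. Similarly, $\theta\notin\Sigma$ if $u_\theta$ falls below $\min f$.

Take $v$ on $[a,a+\delta]$ from Lemma~\ref{lem:steep}, with $N=(2\|f\|_\infty+2)/\lambda$ and $k=2\|f\|_\infty+1$, and let $\theta=v'(a+)$. As long as $u_\theta\ge f(a)-2$, we have $g\ge-N$ and hence $u_\theta\ge f(a)+v\ge f(a)-1$. Thus, $u_\theta(a+\delta)>\max f$, and $\Sigma\neq\emptyset$.

Let $u$ be the solution for $\theta=\inf\Sigma$. By continuous dependence, $u\ge\min f$ where it exists. Hence, $u$ is bounded, and $g\ge-N$ for some $N$. Suppose that $u'$ is unbounded below near some $y\le b$. For any $v$ on $[y-\delta,y]$ from Lemma~\ref{lem:steep}, Lemma~\ref{lem:ode}(b) gives $u'\le v'$ on $(y-\delta,y)$. As $k$ is arbitrary, this contradicts the boundedness of $u$. So $u$ exists on $[a,b]$, and continuous dependence gives $u(b)=f(b)$.
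\end{proof}

Write $R_\lambda f=u$. By Lemmas~\ref{lem:res}(a) and \ref{lem:ode}(c), $R_\lambda$ is monotone and convex, commutes with adding constants and fixes $0$. In particular, it is nonexpansive. Adding a constant to a barrier shows:
\begin{itemize}
\item[($**$)] For $f\in C[a,b]$, $x\in[a,b]$ and $\eps>0$, there is a solution $w$, for some $h$, such that $w\ge f$ on $[a,b]$ and $w\le f+\eps$ near $x$.
\end{itemize}
Lemma~\ref{lem:res}(a) gives $R_\lambda f\le w+\lambda\|h\|_\infty$, and convexity gives $R_\lambda f\ge-R_\lambda(-f)$. By compactness, $R_\lambda f\to f$ uniformly as $\lambda\downarrow0$. Thus, $A$ is densely defined and has everywhere defined nonexpansive resolvents. The Crandall--Liggett theorem \cite{CL} then states that
\[
T_tf=\lim_{n\to\infty}R_{t/n}^nf
\]
exists and defines a strongly continuous semigroup on $C[a,b]$. It inherits the listed properties of $R_\lambda$.

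\begin{lemma}\label{lem:gen}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $u$ and $w$ be solutions for $g$ and $h$ on $[a,b]$, with $w\ge u+g$ everywhere and $w\ge u$ at $a$ and $b$. Put $C=\|g\|_\infty+\|h\|_\infty$ and $\psi_r=(1-r)u+rw+Cr^2$. Then $T_t\psi_r\le\psi_{r+t}$ for $r,t\ge0$ with $r+t\le1$.
\item If $(u,g)\in A$, then $(T_tu-u)/t\to g$ uniformly as $t\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\psi_{r+\lambda}$ is a supersolution for $g+C(r+\lambda)$. Moreover, $\psi_{r+\lambda}-\psi_r\ge\lambda(g+C(r+\lambda))$, and $\psi_{r+\lambda}\ge\psi_r$ at the endpoints. Lemma~\ref{lem:res}(a) gives $R_\lambda\psi_r\le\psi_{r+\lambda}$, and we iterate.

(b) Apply (a) with $w$ from ($**$) for $f=u+g$. We get $T_tu\le u+t(g+\eps)+Ct^2$ near $x$. Next, take $w$ from ($**$) for $f=u-g$. The function $(1+r)u-rw-Cr^2$ is a subsolution for $g-Cr$. The argument for (a), with reversed inequalities, gives $T_tu\ge u+t(g-\eps)-Ct^2$ near $x$. Conclude by compactness.
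\end{proof}

\subsection{Extension to the path space}
For a continuous cylinder function $\varphi=f(X_{t_0},\dots,X_{t_n})$ with rational times $0=t_0<\dots<t_n$, replace $f$ by
\[
(x_0,\dots,x_{n-1})\mapsto T_{t_n-t_{n-1}}\big[f(x_0,\dots,x_{n-1},\cdot\,)\big](x_{n-1})
\]
and iterate, as in \cite{DKN}. The result is a continuous function of $x_0=x$, which we denote by $\cE^x_{[a,b]}(\varphi)$.

\begin{proposition}\label{prop:lift}
The family $(\cE^x_{[a,b]})$ extends to a Feller convex diffusion on $[a,b]$. It satisfies \eqref{eq:M} whenever $[c,d]\subset(a,b)$, and
\begin{equation}\label{eq:MA}
\cE^x_{[a,b]}\Big(u(X_t)-\int_0^tg(X_r)\,dr\Big)=u(x),\qquad(u,g)\in A.
\end{equation}
\end{proposition}

\begin{proof}
We drop the subscript. By the Stone--Weierstrass theorem, $\cE^x$ extends to the continuous functions on the compact space $[a,b]^{\mathbb{Q}_+}$. There it has a dual representation with a convex, lower semicontinuous penalty $\alpha^x$.

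Fix $N>0$ and a small $\eps>0$. Let $\chi\colon\R_+\to[0,N]$ be continuous, with $\chi=0$ on $[0,\eps]$ and $\chi=N$ on $[2\eps,\infty)$. For $x\in[a,b]$, let $u$ be a barrier at $x$, for a function $g$, with $u\ge N$ outside $(x-\eps/2,x+\eps/2)$. A second barrier $w$ satisfies $w\ge u+g$ on $[a,b]$. The functions $\psi_r$ from Lemma~\ref{lem:gen} increase with $r$, dominate $u$, and equal $Cr^2$ near $x$.

Let $y$ be close to $x$, let $\delta\le1$, and let $\pi\ni0$ be a finite set of rationals in $[0,\delta]$. Then
\[
\cE^z\Big(\max_{t\in\pi}\chi(|X_t-y|)\Big)\le\psi_\delta(z),\qquad z\in[a,b],
\]
by induction on the size of $\pi$. Indeed, if $\chi(|z-y|)>0$, the right-hand side is at least $N$. Otherwise, the term $t=0$ can be dropped, and Lemma~\ref{lem:gen}(a) applies. For $z=y$, we obtain the bound $C\delta^2$. By compactness, it holds for all $y$ with $C=C(N,\eps)$.

Sum over $n$ consecutive time intervals of rational length $\delta$, and let the grids exhaust the rationals. This gives
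\[
N\,P\Big(\max_{k<n}\ \sup_{k\delta\le t\le(k+1)\delta}|X_t-X_{k\delta}|>2\eps\Big)\le\alpha^x(P)+nC\delta^2.
\]
For a fixed horizon $n\delta$, choose first $N$ large and then $\delta$ small. It follows that laws of finite penalty are carried by continuous paths, and that $\bigcup_x\{\alpha^x\le R\}$ is tight on $W$ for each $R$. So $\cE^x$ is a convex expectation on $W$.

A function in $C_b(W)$ can be approximated uniformly on any compact set by cylinder functions with the same bound. The Feller property and the tower property at rational times thus extend from cylinder functions to $C_b(W)$. By Lemma~\ref{lem:strong}, we have a convex diffusion.

For rational $t$ and $h=t/n$, Lemma~\ref{lem:gen}(b) gives
\[
\cE^x\Big(u(X_t)-h\sum_{k<n}g(X_{kh})\Big)=u(x)+n\,o(h).
\]
By tightness, \eqref{eq:MA} follows for rational $t$, and then for all $t$. Lemma~\ref{lem:steer}(a) and \ref{D2} at $t\wedge\tau_{c,d}$ yield \eqref{eq:M}.
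\end{proof}

\begin{proposition}\label{prop:unique}
Let $(\cE^x)$ be a convex diffusion on an interval containing $[a,b]$ that satisfies \eqref{eq:M} for all $[c,d]\subset[a,b]$. Put $\tau=\tau_{a,b}$. Then, for $x\in[a,b]$, $f\in C[a,b]$ and $\varphi\in C_b(W)$,
\[
\cE^x(f(X^\tau_t))=T_tf(x),\qquad\cE^x(\varphi(X^\tau))=\cE^x_{[a,b]}(\varphi).
\]
\end{proposition}

\begin{proof}
The operators $S_tf(x)=\cE^x(f(X_t^\tau))$ form a nonexpansive semigroup on the bounded upper semianalytic functions. For $(u,g)\in A$, put
\[
Z=u(X^\tau_t)-u(x)-\int_0^tg(X^\tau_r)\,dr,\qquad Y=\frac1t\int_0^t\big(g(X_r^\tau)-g(x)\big)\,dr.
\]
Since $\cE^x(Z)=0$, convexity gives, for $t\le1$,
\[
-t\,\cE^x(Z-Y)\le\cE^x(Z+tY)=S_tu(x)-u(x)-tg(x)\le t\,\cE^x(Z+Y).
\]
For a barrier $w$ at $x_0$ as in Lemma~\ref{lem:steer}(b) and for $x$ near $x_0$, \eqref{eq:M} yields
\[
\cE^x\big(N\1_{\{\sup_{t'\le t}|X^\tau_{t'}-x_0|\ge r\}}\big)\le t\|h\|_\infty.
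\]
By compactness, the events $\{\sup_{t'\le t}|X^\tau_{t'}-x|>\eps\}$ are negligible as $t\downarrow0$, uniformly in $x$. Hence, $\cE^x(Z\pm Y)\to0$ and $(S_tu-u)/t\to g$ uniformly.

We now use B\'enilan's argument \cite{Ben}. Let $(f,g)\in A$, $u_k=R_\lambda^kf$ and $\phi_k(t)=\|S_tf-u_k\|_\infty$. These functions are Lipschitz, with $\phi_0(t)\le t\|g\|_\infty$ and $\phi_k(0)\le k\lambda\|g\|_\infty$. By the first part,
\[
\Big(1+\frac h\lambda\Big)(S_{t+h}f-u_k)=(S_{t+h}f-S_hu_k)+\frac h\lambda(S_{t+h}f-u_{k-1})+o(h),
\]
so $\lambda\phi_k'+\phi_k\le\phi_{k-1}$ a.e. Let $\Gamma_k$ be a sum of $k$ independent exponential variables with mean $\lambda$. The functions $\|g\|_\infty E|t-\Gamma_k|$ satisfy all these relations with equality. By induction, they dominate $\phi_k$. With $\lambda=t/k$, we get $\phi_k(t)\le\|g\|_\infty t/\sqrt k$.

Thus, $S_t=T_t$ on the domain of $A$, and by density on $C[a,b]$. The second identity follows for cylinder functions from \ref{D2}, and in general by tightness. This last step is the principle behind \cite[Theorems~2.12 and 4.4]{CK}.
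\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
It suffices to work on $J$. Choose compact intervals $K_n=[a_n,b_n]\uparrow J$, each in the interior of the next. Write $\tau_n=\tau_{a_n,b_n}$, and let $\alpha_n^x$ be the penalty of $\cE^x_{K_n}$.

\emph{Uniqueness.} By Proposition~\ref{prop:unique} and tightness, every solution satisfies
\begin{equation}\label{eq:limit}
\cE^x(\varphi)=\lim_{n\to\infty}\cE^x_{K_n}(\varphi),\qquad\varphi\in C_b(W).
\end{equation}

\emph{Existence.} For $k<n$, the two propositions give $\cE^x_{K_n}(\varphi(X^{\tau_k}))=\cE^x_{K_k}(\varphi)$. Suppose that $\alpha^x_n(P)\le R$. By \eqref{eq:dual}, the law of $X^{\tau_k}$ under $P$ lies in $\{\alpha_k^x\le R\}$. Applying \eqref{eq:M} to the function $v\ge0$ from \ref{S6} gives
\[
P(\tau_k\le t)\le\frac{v(x)+t+R}{v(a_k)\wedge v(b_k)},
\]
which tends to $0$ as $k\to\infty$. Hence, the sets $\{\alpha^x_n\le R\}$ are tight, uniformly in $n$ and locally uniformly in $x$. It also follows that the limit in \eqref{eq:limit} exists locally uniformly in $x$.

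By uniform tightness, the limit is continuous from above. It thus defines a Feller family of convex expectations. For the same reason, the conditional expectations of $\varphi\in C_b(W)$ at a fixed time converge uniformly on compact sets of paths, and the tower property passes to the limit. By Lemma~\ref{lem:strong}, we obtain a convex diffusion. For the extended solutions from Lemma~\ref{lem:steer}(a), the functional in \eqref{eq:MA} is bounded and continuous, so this identity passes to the limit as well. Now \eqref{eq:M} follows from \ref{D2}.

\emph{Regularity.} Let $\alpha^x(P)<\infty$, $t>0$ and $G=\{X\ge x\text{ on }[0,t]\}$. Take $v$ from Lemma~\ref{lem:steep} with $k=Nt$. Extend it as a solution to $[x-\delta',x+\delta]$, with $\delta'>0$ so small that still $v\ge-1$. Let $\tau$ be the corresponding exit time and $Z=v(X_{t\wedge\tau})+N(t\wedge\tau)$. Then $Z\ge Nt\1_G-1$ and $\cE^x(Z)=0$. Hence, $NtP(G)\le1+\alpha^x(P)$ for all $N$, and $P(G)=0$. The other side is analogous.
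\end{proof}

\section{The sublinear case}\label{sec:sub}

A convex diffusion is \emph{sublinear} if all $\cE^x$ are positively homogeneous.

\begin{corollary}\label{cor:sub}
A regular convex diffusion is sublinear if and only if its speed function has the form
\[
F(x,p,g)=\min_{(\beta,\mu)\in\Theta(x)}(\mu g-\beta p),
\]
with compact convex sets $\Theta(x)\subset(-\infty,0]\times[0,\infty)$ that meet $\{\beta=0\}$. A measurable, locally $\rho$-integrably bounded field of such sets defines a speed function if and only if $F(\cdot,0,1)\rho$ has full support and \ref{S6} holds.
\end{corollary}

\begin{proof}
For $\lambda>0$, the construction in Section~\ref{sec:nec} assigns to the diffusion $\cE^x(\lambda\,\cdot\,)/\lambda$ the same scale function and the speed function $m(\lambda p,\lambda g)/\lambda$. By Theorem~\ref{thm:main}, sublinearity is equivalent to positive homogeneity of $m$. A finite, concave and positively homogeneous function is the minimum of a compact convex set of linear functions. Monotonicity in $g$ means $\mu\ge0$, and \ref{S3} means $\max\beta=0$. For such $F$, condition \ref{S2} is automatic and \ref{S4} is the support condition. Condition \ref{S5} follows by scaling one increasing and one decreasing solution.
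\end{proof}

\begin{corollary}
Consider the regular convex diffusions on $\R$ for which $X$ is a local martingale under every law of finite penalty. They correspond one-to-one to the families $m(g)=F(\cdot,g)\rho$ on $\R$ that do not depend on $p$ and satisfy \ref{S1} and \ref{S4}. The sublinear ones correspond to the pairs $m_*\le m^*$ of locally finite measures with full support, through $m(g)=g^+m_*-g^-m^*$.
\end{corollary}

\begin{proof}
For such a diffusion, all linear functions are $0$-harmonic. Hence, $s=\mathrm{id}$ and $m(p,0)=0$. A finite concave function that vanishes on a line is constant in the direction of that line, so $m$ does not depend on $p$.

Conversely, for such a family $m$, conditions \ref{S2}, \ref{S3} and \ref{S5} are trivial. Condition \ref{S6} holds, because $v$ is convex and positive outside $0$. By \eqref{eq:M} and \ref{D2}, we have $\cE^x(k\1_B(X^{\tau}_t-X^{\tau}_r))=0$ for all $k\in\R$, $r<t$, $B\in\cF_r$ and $\tau=\tau_{c,d}$. Letting $k\to\pm\infty$ shows that $X^\tau$ is a martingale under every law of finite penalty. The last claim follows from Corollary~\ref{cor:sub}.
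\end{proof}

\section{A control representation}\label{sec:control}

Let $(\cE^x)$ be a regular convex diffusion, written in its scale, and fix $[a,b]\subset J$. A \emph{control} is a triple $\theta=(\beta,\mu,\gamma)$ of locally $\rho$-integrable functions such that, for $\rho$-a.e. $x$,
\[
F(x,p,g)\le\mu(x)g-\beta(x)p+\gamma(x),\qquad(p,g)\in\R^2.
\]
Then $\mu,\gamma\ge0$ by \ref{S1}, $\beta(x)\rho(\{x\})<1$ by \ref{S2}, and $\mu\rho$ has full support by \ref{S4}. Let $e>0$ solve $de=-\beta e(\cdot-)\rho$. Let $P^\theta_x$ be the law of the classical regular diffusion with scale density $e$ and speed measure $\mu\rho/e(\cdot+)$, absorbed at $a$ and $b$. Its generator on $C[a,b]$ sends $u$ to $g$ exactly when $g(a)=g(b)=0$ and $d(u'/e)=g\mu\rho/e(\cdot+)$, see \cite[Chapter~4]{IM}. The last equation is equivalent to
\[
du'=\big(\mu g-\beta u'(\cdot-)\big)\rho.
\]

Let $\ell$ solve $d\ell'=(\gamma-\beta\ell'(\cdot-))\rho$. It is convex in the scale of this diffusion, so $\ell(X)$ is a submartingale. Its compensator $C^\theta$ is the \emph{cost} of the control. By the It\^o--Tanaka formula, $C^\theta$ is the integral of local time against $\gamma\rho/e(\cdot+)$. Put
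\[
S^\theta_tf(x)=E^\theta_x\big[f(X_t)-C_t^\theta\big]=\ell(x)+E^\theta_x\big[(f-\ell)(X_t)\big].
\]
This is a strongly continuous semigroup of affine nonexpansive maps on $C[a,b]$.

\begin{theorem}\label{thm:control}
For all $f\in C[a,b]$, $x\in[a,b]$ and $t>0$,
\[
\cE^x\big(f(X_{t\wedge\tau_{a,b}})\big)=\sup S^{\theta_1}_{t_1}\cdots S^{\theta_n}_{t_n}f(x),
\]
where the supremum runs over all $n$, all controls $\theta_i$ and all $t_i\ge0$ with $t_1+\dots+t_n=t$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:unique}, the left-hand side is $T_tf(x)$. The function $u=R^\theta_\lambda f:=\int_0^\infty\lambda^{-1}\exp(-r/\lambda)S^\theta_rf\,dr$ agrees with $f$ at the endpoints and solves
\[
du'=\big(\mu g-\beta u'(\cdot-)+\gamma\big)\rho,\qquad g=(u-f)/\lambda.
\]
It is thus a subsolution, and $R^\theta_\lambda\le R_\lambda$ by Lemma~\ref{lem:res}(a). Since $(R^\theta_{t/n})^nf\to S_t^\theta f$, we get $S^\theta_t\le T_t$. This proves ``$\ge$''.

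Conversely, let $u=R_\lambda f$ and $g=(u-f)/\lambda$. Select measurably a supporting affine function of $F(x,\cdot)$, at $(u'(x-),g(x))$ for $x\in(a,b)$ and at the origin elsewhere. The Lipschitz bound in the proof of Lemma~\ref{lem:ode} shows that this is a control $\theta$. As $u$ solves its equation, $R_\lambda f=R^\theta_\lambda f$. By iteration, there are controls such that
\[
R^n_\lambda f(x)=E\big[S^{\theta_1}_{\xi_1}\cdots S^{\theta_n}_{\xi_n}f(x)\big],
\]
where the $\xi_i$ are independent exponential variables with mean $\lambda$.

Take $\lambda=(t-\eps)/n$. With probability tending to one, $r=t-\sum_i\xi_i$ lies in $(0,2\eps)$. On this event, replace $f$ by $S^{\theta_0}_rf$ for a fixed control $\theta_0$. The total time becomes $t$, and the value changes by at most $\sup_{r\le2\eps}\|S^{\theta_0}_rf-f\|_\infty$. On the complement, the integrand is at most $\|f\|_\infty$. Letting $n\to\infty$ and then $\eps\downarrow0$ proves ``$\le$''.
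\end{proof}

\appendix
\section{On the strong Markov property}

The last step of the following proof adapts the duality argument of \cite[Section~2.2]{Ba}.

\begin{lemma}\label{lem:strong}
Let $(\cE^x)$ be a Feller family of convex expectations on $W$ such that $\alpha^x(P)<\infty$ implies $P(X_0=x)=1$. If $\cE^x(\varphi)=\cE^x(\cE_t\varphi)$ for all $x$, all rational $t\ge0$ and all $\varphi\in C_b(W)$, then $(\cE^x)$ is a convex diffusion.
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, $\alpha$ is jointly lower semicontinuous, which gives \ref{D1}. If $\varphi_n\downarrow0$ in $C_b(W)$, Dini's theorem gives $\cE^x(N\varphi_n)\to0$ locally uniformly in $x$, for every $N$. Hence, the sublevel sets are tight locally uniformly in $x$. It follows that $(t,\omega)\mapsto\cE_t\varphi(\omega)$ is continuous for $\varphi\in C_b(W)$.

For rational $t$, the functional $\varphi\mapsto\cE^x(\cE_t\varphi)$ is therefore continuous from above along sequences in $C_b(W)$. It is also continuous from below, so it is a convex expectation. It agrees with $\cE^x$ on $C_b(W)$, and hence on $\USA$. By backward induction, \ref{D2} holds for stopping times with finitely many rational values.

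Let $\tau$ be a bounded stopping time and $\tau_n=2^{-n}\lceil2^n\tau\rceil$. For $\psi\in C_b(W)$, we have $\cE_{\tau_n}\psi\to\cE_\tau\psi$ uniformly on compact sets. By tightness, $\cE^x(\psi)=\cE^x(\cE_\tau\psi)$, and likewise
\begin{equation}\label{eq:app}
\cE^x\Big(\zeta+\sum_{i\le k}\1_{B_i}(\psi_i-\cE_\tau\psi_i)\Big)=\cE^x(\zeta)
\end{equation}
for bounded $\cF_\tau$-measurable $\zeta$, partitions $(B_i)\subset\cF_\tau$ and $\psi_i\in C_b(W)$. Let $\alpha_\tau(\omega,\cdot)$ be the penalty of $\varphi\mapsto\cE_\tau\varphi(\omega)$. It is jointly Borel by \eqref{eq:dual}. Fix $\varphi\in\USA$ and $P$ with $\alpha^x(P)<\infty$.

Let $P_\omega$ be the conditional law of $P$ given $\cF_\tau$. Choose a bounded $\cF_\tau$-measurable $\zeta\le\cE_\tau\varphi$ with equality $P$-a.s. Enumerate $D=\{\psi_1,\psi_2,\dots\}$, and let $B_i$ be the event that $i$ is the first maximizer of $E^{P_\omega}[\psi_i]-\cE_\tau\psi_i(\omega)$ among $i\le k$. From \eqref{eq:app} and monotone convergence as $k\to\infty$, we obtain
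\[
E^P[\varphi]-\alpha^x(P)\le E^P\big[\cE_\tau\varphi+\alpha_\tau(\cdot,P_\cdot)\big]-\alpha^x(P)\le\cE^x(\zeta)\le\cE^x(\cE_\tau\varphi).
\]

Conversely, \cite[Proposition~7.50]{BS} provides a universally measurable kernel $Q_\omega$ that is $\eps$-optimal for $\cE_\tau\varphi(\omega)$. Put $P'=\int Q_\omega\,P(d\omega)$. For $\psi\in C_b(W)$,
\[
E^{P'}[\psi]\le E^P\big[\cE_\tau\psi+\alpha_\tau(\cdot,Q_\cdot)\big]\le\cE^x(\psi)+\alpha^x(P)+E^P[\alpha_\tau(\cdot,Q_\cdot)].
\]
By \eqref{eq:dual}, $\alpha^x(P')\le\alpha^x(P)+E^P[\alpha_\tau(\cdot,Q_\cdot)]$. Therefore, $\cE^x(\varphi)\ge E^P[\cE_\tau\varphi]-\alpha^x(P)-\eps$. Taking suprema over $P$ proves \ref{D2}.
\end{proof}

\end{document}
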